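# A Short Convergence Proof for Level-Value Adjustment of the Polyak Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Bragin, Chen and Guan replace the unknown optimal value in the Polyak stepsize by a level value, which is raised whenever a linear "detector" problem becomes infeasible. Their main theorem asserts that the level values and the best objective values converge to the optimal value. As printed, the theorem is false: both limits fail in an unconstrained two-dimensional example. It becomes true when the detector is restricted to a compact set of feasible points containing a minimizer. If only finitely many subgradients occur, restricting it to the feasible set is enough. We prove this by one short argument, which gives both limits for exact and approximate subgradients alike. With two safeguards added to the algorithm, both limits hold under the original assumptions alone.

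**Keywords:** convex optimization; non-smooth optimization; Polyak stepsize; level adjustment; approximate subgradient method

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\quad\text{s.t. } x\in\mathcal X, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $\mathcal X$ closed and convex. The set $\mathcal X^\star$ of minimizers is assumed nonempty, and $f^\star$ is the optimal value. The Polyak stepsize [9] requires $f^\star$. Substituting a level value $\bar f_k$ for it gives the iteration

$$x^{k+1}=P_{\mathcal X}(x^k-s^kg^k),\qquad s^k=\gamma\,\frac{f(x^k)-\bar f_k}{\|g^k\|^2}, \tag{2}$$

where $P_{\mathcal X}$ is the Euclidean projection and $g^k$ is a subgradient of $f$ at $x^k$.

**Assumption 1.1.** For some $C>0$, we have $\|g^k\|\le C$ for all $k$.

There are several ways to choose the level. Kim, Ahn and Cho [5] and Kiwiel [6] use a distance bound to recognize a level that is too low. Goffin and Kiwiel [3] avoid such a bound by monitoring the path length, but their levels need not be lower bounds on $f^\star$. Hazan and Kakade [4] average a lower bound with the best objective value after each epoch of fixed length. Bragin and Tucker [2] let the infeasibility of an auxiliary problem trigger the adjustment.

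Building on [2], Liu, Bragin, Chen and Guan [7] introduced a linear trigger, the Polyak Stepsize Violation Detector (PSVD). It has since been used in distributed optimization, with a compact feasible set and an additional decay of the stepsize [8]. The main theorem of [7], Theorem 2.6, asserts under Assumption 1.1 that

$$\lim_{k\to\infty}\bar f_k=f^\star,\qquad \lim_{k\to\infty}\ \min_{\kappa\le k}f(x^\kappa)=f^\star. \tag{3}$$

Theorem 3.4 of [7] asserts the same for approximate subgradients.

**These statements are false as printed, so what we prove is a corrected form of them.** The paper makes three contributions.

First, we give counterexamples and locate the two faulty steps in [7].

Second, we give a short proof of (3) when the detector has a suitable domain. Such a restriction is allowed in [7], but only as an optional acceleration. The two elementary inequalities we use are known. The simplification is to prove only that $\inf_k\,(f(x^k)-\bar f_k)=0$. This replaces the comparison with a quadratic detector, the lemma on infinitely many adjustments, the separate arguments for the two limits, and the repetition of all these steps for approximate subgradients.

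Third, we obtain (3) for every problem admitted in [7], with no further assumption or prior information, by safeguarding the algorithm.

Section 2 contains the counterexamples and the main proof. Section 3 treats approximate subgradients, Section 4 treats the safeguarded method, and Section 5 concludes.

## 2 Polyak Stepsize with Decision-Guided Level Adjustment

Subsection 2.1 states the algorithm, Subsection 2.2 explains why a correction is needed, and Subsection 2.3 proves convergence. The proof does not depend on Subsection 2.2.

### 2.1 The Detector Problem and the Algorithm

Fix $0<\gamma<\bar\gamma<2$ and put $\theta=\gamma/\bar\gamma$, so that $\gamma/2<\theta<1$. Define the gap and the half-space of iteration $k$ by

$$d_k=f(x^k)-\bar f_k,\qquad H^k=\{x\in\mathbb R^n:(g^k)^\top(x^k-x)\ge\theta d_k\}. \tag{4}$$

The detector searches a set $\mathcal D\subseteq\mathbb R^n$, called its domain.

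**Algorithm 2.1**

**Step 1 (Initialization)** Choose $x^0\in\mathcal X$ and $\bar f_0<f^\star$. Set $k=0$ and $B=\emptyset$.

**Step 2 (Update)** Compute $x^{k+1}$ from (2), and add $k$ to $B$.

**Step 3 (Level Adjustment)** If

$$\mathcal D\cap\bigcap_{\kappa\in B}H^\kappa=\emptyset, \tag{5}$$

set

$$\bar f_{k+1}=\theta\bar f_k+(1-\theta)\min_{\kappa\in B}f(x^\kappa)=\bar f_k+(1-\theta)\min_{\kappa\in B}d_\kappa \tag{6}$$

and empty $B$. Otherwise set $\bar f_{k+1}=\bar f_k$. Increase $k$ by one and go to Step 2.

Since $\theta d_k=s^k\|g^k\|^2/\bar\gamma$, the choice $\mathcal D=\mathbb R^n$ gives Algorithm 2.1 of [7], run without its stopping test. If $g^k=0$, we put $s^k=0$. In that case $H^k$ is empty and the level is adjusted.

### 2.2 Why the Detector Needs a Domain

Proposition 2.4 of [7] compares distances to a solution of the detector problem before and after a projection. This requires that solution to lie in $\mathcal X$, which it need not. For example, take $f(x)=|x|$, $\mathcal X=[1,2]$, $x^0=1$, $\bar f_0=0$ and $\mathcal D=\mathbb R$. Then $x^k=1$ and $H^k=(-\infty,1-\theta]$ for all $k$. The level stays at $0$, although $f^\star=1$.

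The second gap remains even without constraints. Lemma 2.5 of [7] passes from the solvability of each finite system to a single point that solves all of them. The solutions can instead escape to infinity.

**Proposition 2.1.** *Let $\mathcal X=\mathcal D=\mathbb R^2$ and $f(u,v)=|u|+h(v)$, where $h(v)=v^2/2$ for $|v|\le1$ and $h(v)=|v|-1/2$ otherwise. This function is convex and Lipschitz, with $f^\star=0$ attained at the origin. For every $0<\gamma<\bar\gamma<2$, there are $x^0$ and $\bar f_0<0$ such that $\bar f_k=\bar f_0$ and $f(x^k)\ge1/8$ for all $k$.*

*Proof.* Take $\bar f_0=(\gamma-2)/(4\gamma)$ and any $x^0$ in

$$S=\Big\{(u,v):\ \big||u|-\tfrac14\big|\le\tfrac18,\quad v>0,\quad v^2\le\tfrac18\big(1-|\gamma-1|\big)\Big\}.$$

At $(u,v)\in S$, the only subgradient is $(\operatorname{sign}u,\,v)$. Put $w=|u|-\frac14$ and $a=\frac12+\gamma w$. The stepsize for the level $\bar f_0$ is

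$$s=\frac{a+(\gamma/2)v^2}{1+v^2}.$$

Both $a$ and $\gamma/2$ lie in $(0,1)$, so $0<s<1$ and $|s-a|\le v^2$. Hence

$$\big|(s-|u|)-\tfrac14\big|=|(s-a)+(\gamma-1)w|\le v^2+\tfrac18|\gamma-1|\le\tfrac18 .$$

The next iterate $\big(-(s-|u|)\operatorname{sign}u,\ (1-s)v\big)$ therefore lies in $S$.

Every subgradient on $S$ has a positive second coordinate. Thus any finitely many of the half-spaces (4) generated in $S$ contain $(0,-t)$ for large $t$. By induction, (5) never occurs and all iterates stay in $S$, where $f\ge1/8$. ∎

A sharper test on the same data would not help. Fix $N$ and $c\in(\bar f_0,0)$, and take the maximum of the constant $c$ and the linearizations of $f$ at $x^0,\dots,x^N$. This convex Lipschitz function is consistent with all values and subgradients seen so far. Its minimum is $c$, attained at $(0,-t)$ for large $t$. The data therefore certify no level above $\bar f_0$.

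### 2.3 Convergence Proof

**Condition 2.1.** The domain $\mathcal D$ is a subset of $\mathcal X$ containing a minimizer $x^\star$, and at least one of the following holds:

- (a) $\mathcal D$ is compact;
- (b) the sequence $\{g^k\}$ takes finitely many values.

For bounded $\mathcal X$, the choice $\mathcal D=\mathcal X$ satisfies (a). Otherwise one can intersect $\mathcal X$ with any box containing a minimizer. The iterates are not confined to that box.

We use two inequalities. The subgradient inequality at $x^\star$ reads

$$\bar f_k+d_k-f^\star\le(g^k)^\top(x^k-x^\star). \tag{7}$$

Together with (4), it gives the first, whose idea appears in [4, Lemma 3] and [7, Lemma 2.2]:

$$x^\star\notin H^k\quad\Longrightarrow\quad\bar f_k+(1-\theta)d_k<f^\star. \tag{8}$$

The second is Polyak's distance estimate [9]. Suppose that $y\in\mathcal X$, $\lambda>\gamma/2$ and

$$(g^k)^\top(x^k-y)\ge\lambda d_k>0. \tag{9}$$

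Then $g^k\ne0$, and non-expansiveness of $P_{\mathcal X}$ gives

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le-2s^k\lambda d_k+(s^k)^2\|g^k\|^2\le-\frac{\gamma(2\lambda-\gamma)}{C^2}\,d_k^2. \tag{10}$$

**Lemma 2.2.** *Under Assumption 1.1 and Condition 2.1, the levels are nondecreasing and stay below $f^\star$, and $\inf_kd_k=0$.*

*Proof.* When (5) occurs, $x^\star\notin H^\kappa$ for some $\kappa\in B$. Since $\bar f_\kappa=\bar f_k$, (8) shows that the new level (6) is below $f^\star$. So $\bar f_k<f^\star$ and $d_k>0$ for all $k$, and the levels never decrease.

Suppose that $d_k\ge\delta>0$ for all $k$. Each adjustment raises the level by at least $(1-\theta)\delta$, so none occurs from some iteration $K$ on. Thus any finitely many of the $H^k$ with $k\ge K$ have a common point in $\mathcal D$. It suffices to find $y\in\mathcal D$ and $\lambda>\gamma/2$ satisfying (9) for all $k\ge K$. Then (10) lowers $\|x^k-y\|^2$ by at least a fixed positive amount at every step, which is impossible.

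In case (a), compactness gives $y\in\mathcal D\cap\bigcap_{k\ge K}H^k$, and we take $\lambda=\theta$.

In case (b), take any $\lambda\in(\gamma/2,\theta)$. Write $H^k=\{x:(g^k)^\top x\le b_k\}$ with $b_k=(g^k)^\top x^k-\theta d_k$. By (7), $b_k\ge(g^k)^\top x^\star+\bar f_0-f^\star$. Group the indices $k\ge K$ by the value of $g^k$. In each group $b_k$ is bounded below, so we can pick an index at which it is within $(\theta-\lambda)\delta$ of its infimum. Let $y\in\mathcal D$ lie in the finitely many half-spaces picked. Then $(g^k)^\top y\le b_k+(\theta-\lambda)d_k$ for every $k\ge K$, which is (9). ∎

**Theorem 2.3.** *Under Assumption 1.1 and Condition 2.1, Algorithm 2.1 satisfies both limits in (3).*

*Proof.* For every $j$ and all $k\ge j$, Lemma 2.2 gives

$$\bar f_j\le\bar f_k<f^\star\le\min_{\kappa\le k}f(x^\kappa)\le f(x^j). \tag{11}$$

The outer terms differ by $d_j$, which can be made arbitrarily small. ∎

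Apart from $x^\star\in\mathcal D$, Condition 2.1 served only to produce $y$. The proof therefore also covers every run with $\mathcal D=\mathbb R^n$ that has infinitely many adjustments, since such a run already contradicts the existence of $K$. These are exactly the runs for which the printed conclusion holds, because finitely many adjustments leave the level strictly below $f^\star$.

## 3 Convergence with Approximate Subgradients

Following [7], an approximate subgradient at iteration $k$ is a vector $\tilde g^k$, together with a number $F^k$, such that $\bar f_k<F^k\le f(x^k)$ and

$$F^k-f^\star\le(\tilde g^k)^\top(x^k-x^\star)\qquad\text{for all }x^\star\in\mathcal X^\star. \tag{12}$$

The approximate method is Algorithm 2.1 with $(F^k,\tilde g^k)$ in place of $(f(x^k),g^k)$. In particular, $d_k=F^k-\bar f_k$, and Assumption 1.1 and Condition 2.1 now refer to $\tilde g^k$. The accuracy requirement is also that of [7].

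**Condition 3.1.** There is $\varepsilon>0$ such that, for each $k$, either $F^k=f(x^k)$ or $F^k\ge\bar f_k+\varepsilon$.

### 3.1 Convergence Proof

**Theorem 3.1.** *Under Assumption 1.1 and Conditions 2.1 and 3.1, the approximate method satisfies both limits in (3).*

*Proof.* Inequality (12) is (7), and $d_k>0$ by definition. So Lemma 2.2 and (11) hold with the same proofs. Whenever $d_j<\varepsilon$, Condition 3.1 gives $F^j=f(x^j)$, and the outer terms of (11) again differ by $d_j$. ∎

### 3.2 Applications

Case (b) with $\mathcal D=\mathcal X$ needs no bound on a minimizer. It covers all three problem classes tested in [7].

For the $L_1$ approximation problem $\min_x\|Ax-b\|_1$, the exact and approximate subgradients used there have the form $A^\top z$, with the entries of $z$ in $\{-1,0,1\}$. Since $\mathcal X=\mathbb R^n$, the algorithm converges exactly as printed.

For the Lagrangian duals of the two assignment problems, each direction is, up to sign, the vector of capacity residuals of a binary assignment. There are finitely many such vectors. Convergence follows when the sign constraints $x\ge0$ are included in the detector.

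## 4 Convergence under the Original Assumptions

This section removes Condition 2.1. By the observation after Proposition 2.1, the levels then cannot always be nondecreasing, valid lower bounds and convergent to $f^\star$. We let the domain grow slowly and allow the level to fall. The device of keeping the level a vanishing distance below an observed objective value is standard; see [1].

Put $R_k=(k+1)^{1/5}$. Let $\ell_k$ be the level inherited by iteration $k$, with $\ell_0$ arbitrary. We require a pair $(F^k,\tilde g^k)$ that satisfies (12), with either $F^k=f(x^k)$ or $F^k\ge\ell_k+\varepsilon$. Exact subgradients always qualify.

**Algorithm 4.1.** At iteration $k$, use the level and the domain

$$\bar f_k=\min\{\ell_k,\ F^k-1/R_k\},\qquad\mathcal D_k=\{x\in\mathcal X:\|x-x^0\|_\infty\le R_k\}.$$

Perform Step 2 and test (5) as in the approximate method. If (5) holds, set $m_k=\min_{\kappa\in B}F^\kappa$ and $\ell_{k+1}=\theta\bar f_k+(1-\theta)m_k$, and empty $B$. Otherwise set $\ell_{k+1}=\bar f_k$.

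**Theorem 4.1.** *Under Assumption 1.1, Algorithm 4.1 satisfies both limits in (3), and $\bar f_k<f^\star$ for all large $k$.*

*Proof.* Call iteration $k$ an adjustment if (5) holds. By construction, $d_k\ge1/R_k$, Condition 3.1 holds, and $\bar f_k\le\bar f_\kappa$ for $\kappa\in B$.

*Adjustments never cease.* Suppose that none occurs from $K$ on. For each $k\ge K$, take $y_k\in\mathcal D_k\cap H^K\cap\dots\cap H^k$. Summing (10) from $K$ to $k$, with $y=y_k$ and $\lambda=\theta$, gives

$$\frac{\gamma(2\theta-\gamma)}{C^2}\cdot\frac{k-K+1}{R_k^2}\le\|x^K-y_k\|^2\le\big(\|x^K-x^0\|+\sqrt n\,R_k\big)^2.$$

The left side grows like $k^{3/5}$ and the right side like $k^{2/5}$, a contradiction.

*The levels are eventually below $f^\star$.* A fixed minimizer $x^\star$ lies in $\mathcal D_k$ for all large $k$. At any adjustment that late, $x^\star\notin H^\kappa$ for some $\kappa\in B$. Then (8) gives $\ell_{k+1}\le\theta\bar f_\kappa+(1-\theta)F^\kappa<f^\star$. Levels rise only at adjustments, so $\bar f_k\le\ell_k<f^\star$ for all large $k$.

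*The levels converge.* Put $E_k=\max\{f^\star-\ell_k,\ 1/R_k\}$, and let $k$ be so large that $1/R_k\le\varepsilon$. Then $\bar f_k<\ell_k$ is possible only if $F^k=f(x^k)\ge f^\star$. Hence $f^\star-\bar f_k\le E_k$. At an adjustment, $m_k\ge\min\{f^\star,\bar f_k+\varepsilon\}$, and so

$$E_{k+1}\le\max\{\theta E_k,\ E_k-(1-\theta)\varepsilon,\ 1/R_{k+1}\}\le E_k.$$

At the other iterations, $\ell_{k+1}=\bar f_k$ also gives $E_{k+1}\le E_k$. Thus $E_k$ has a limit $E\ge0$. Passing to the limit along the adjustments gives $E\le\max\{\theta E,\ E-(1-\theta)\varepsilon\}$, so $E=0$. Both $\ell_k$ and $\bar f_k$ therefore tend to $f^\star$.

*The best values converge.* Along the adjustments, $m_k=(\ell_{k+1}-\theta\bar f_k)/(1-\theta)\to f^\star$. Eventually $m_k<\bar f_k+\varepsilon\le\bar f_\kappa+\varepsilon$ for all $\kappa\in B$. By Condition 3.1, $m_k$ is then an exact value $f(x^\kappa)$ with $\kappa\le k$, which proves the second limit. ∎

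## 5 Conclusions

Convergence of PSVD-based level adjustment reduces to one fact: the gap between the objective value and the level cannot stay bounded away from zero. If it did, the level could rise only finitely often, after which a squared distance would decrease without bound.

The argument needs a point of $\mathcal X$ that satisfies all the remaining detector inequalities, at least approximately. The algorithm printed in [7] does not guarantee such a point, and it can fail. Each repair has a cost. A compact domain requires a bound on some minimizer, and the finite case restricts the subgradients. The safeguarded method needs neither, but its levels are lower bounds only after an unknown number of iterations, so they do not provide a certified stopping test.

## References

[1] S. Boyd. *Subgradient Methods.* Notes for EE364b, Stanford University, 2014.

[2] M. A. Bragin and E. L. Tucker. Surrogate "level-based" Lagrangian relaxation for mixed-integer linear programming. *Scientific Reports* 12, 2022. arXiv:2203.04514.

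[3] J.-L. Goffin and K. C. Kiwiel. Convergence of a simple subgradient level method. *Mathematical Programming* 85:207–211, 1999.

[4] E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

[5] S. Kim, H. Ahn and S.-C. Cho. Variable target value subgradient method. *Mathematical Programming* 49:359–369, 1991.

[6] K. C. Kiwiel. The efficiency of subgradient projection methods for convex optimization, Part I: General level methods. *SIAM Journal on Control and Optimization* 34:660–676, 1996.

[7] A. Liu, M. A. Bragin, X. Chen and X. Guan. Accelerating level-value adjustment for the Polyak stepsize. *Journal of Optimization Theory and Applications*, 2025. arXiv:2311.18255. All statements and numbers cited here refer to the arXiv version dated June 2025.

[8] C. Ouyang, Y. Xiong, J. Xu, K. You and Y. Shi. Adaptive Polyak stepsize with level-value adjustment for distributed optimization. arXiv:2603.09097, 2026.

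[9] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics* 9(3):14–29, 1969.
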